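# When the Intrinsic Dimension Suffices for Cosparse Recovery on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees in the cosparse analysis model usually scale with the number of non-zero analysis coefficients. This number may be far larger than the intrinsic dimension $b$, the dimension of the subspace determined by the signal's cosupport. For finite differences on a path with $d$ vertices, order $b\log d$ measurements suffice for stable recovery. On a square grid, order $d$ are needed already for $b=2$.

We characterize the connected graphs whose finite difference operator behaves like that of the path. Let $\tau$ be the largest $t$ such that the graph has $K_{2,t}$, or a chain of $t$ crossings, as a minor. A polynomial-time greedy algorithm stably recovers all signals of intrinsic dimension $b$ from $O(\tau^6b\log(ed/b))$ random measurements, and denoises them at the corresponding rate. Conversely, every stable method needs $\tau$ normalized measurements up to a logarithmic factor, even for $b=2$. Hence a family of graphs allows recovery at the intrinsic dimension, up to polylogarithmic factors, exactly when $\tau$ is polylogarithmic. The main step is the construction of one spanning tree that every partition into two connected sets cuts only $O(\tau^6)$ times.

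## 1. Introduction

Consider the recovery of a signal $\mathbf x\in\mathbb R^d$ from

$$\mathbf y=\mathbf M\mathbf x+\mathbf e, \tag{1}$$

where $\mathbf M\in\mathbb R^{m\times d}$ and the noise $\mathbf e$ is either adversarial or white Gaussian. The analysis model [2, 3] assumes that $\boldsymbol\Omega\mathbf x$ has many zeros, for a given operator $\boldsymbol\Omega\in\mathbb R^{p\times d}$. If $\Lambda$ is the set of these zeros, then $\mathbf x$ lies in a subspace of dimension

$$b=d-\operatorname{rank}(\boldsymbol\Omega_\Lambda), \tag{2}$$

its *intrinsic dimension*.

The standard guarantees involve a different quantity, $\|\boldsymbol\Omega\mathbf x\|_0$. This is so for $\ell_1$-minimization [4, 5], for analysis iterative hard thresholding (AIHT) [6], and for the transform domain iterative hard thresholding (TDIHT) of Giryes [1]. Section 4.1 of [1] discusses the discrepancy. One would hope that the number of measurements depends on $b$, and that noise of variance $\sigma^2$ leaves a squared error of order $b\log(p)\sigma^2$.

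Whether this is possible depends on the operator. It is possible for finite differences on a path or a tree, where the two quantities differ by one. Giryes, Plan and Vershynin [7] proved that it is impossible for redundant Gaussian operators and for finite differences on a square grid. What separates the two kinds of operators?

We answer this question for finite differences on an arbitrary connected graph $G$. Here $\boldsymbol\Omega$ has a row $x_u-x_v$ for each edge $uv$, and $b$ is the number of maximal connected sets, or *pieces*, on which $\mathbf x$ is constant. We write $\Sigma_b$ for the set of signals with at most $b$ pieces.

Existing results for general graphs charge for the edges between pieces [8–11]. Fan and Guan [10] allow these edges to be weighted by any point of the spanning tree polytope, for example by effective resistances. Results that count pieces restrict their shape, as with the rectangles in [12]. In $\Sigma_b$ neither the shapes nor the boundary lengths are restricted.

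### 1.1. Our Contribution

There are two obstructions. The first is the complete bipartite graph $K_{2,t}$. The second is the *crossing chain* $X_t$. It has $t+1$ levels of two vertices each, with all four edges between consecutive levels. Define

$$\tau(G)=\max\{t:\ K_{2,t}\text{ or }X_t\text{ is a minor of }G\}.$$

Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1.1 (Recovery at the intrinsic dimension).** *Let $G$ be a connected graph with $d\ge3$ vertices, and let $\tau=\tau(G)$.*

*(a) One can compute from $G$, in polynomial time, an ordering of the vertices along which every $\mathbf x\in\Sigma_b$ changes value at most $10^6\tau^6(b-1)$ times. The same ordering works for all $1\le b\le d$.*

*(b) Let $\mathbf M$ have i.i.d. entries, either $N(0,1/m)$ or uniform on $\pm1/\sqrt m$, with $m\ge C\tau^6b\log(ed/b)$. Run Algorithm 2 with the bound from (a). With probability at least $1-2e^{-cm}$, its iterates satisfy*

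$$\|\hat{\mathbf x}^j-\mathbf x\|_2\le2^{-j}\|\mathbf x\|_2+5\|\mathbf e\|_2 \tag{3}$$

*for all $\mathbf x\in\Sigma_b$ and all $\mathbf e$. On the same event, for independent noise $\mathbf e\sim N(0,\sigma^2\mathbf I)$,*

$$E\|\hat{\mathbf x}^j-\mathbf x\|_2^2\le2\cdot4^{-j}\|\mathbf x\|_2^2+C\tau^6b\log(ed/b)\,\sigma^2. \tag{4}$$

*Both bounds also hold for $\mathbf M=\mathbf I$.*

*(c) Conversely, let $\mathbf M$ be any matrix with $\|\mathbf M\|_F^2\le d$, and let $\gamma\ge1$. If some decoder has error at most $\gamma\|\mathbf e\|_2$ for all $\mathbf x\in\Sigma_2$ and all $\mathbf e$, then*

$$m\ge\frac{\tau}{32\log(7\gamma d/\tau)}. \tag{5}$$

*For $\mathbf M=\mathbf I$ and white Gaussian noise, every estimator satisfies*

$$\sup_{\mathbf x\in\Sigma_2}E\|\hat{\mathbf x}-\mathbf x\|_2^2\ge\frac{\tau\sigma^2}{30\log_2(4d/\tau)}. \tag{6}$$

*Along every ordering of the vertices, some $\mathbf x\in\Sigma_2$ changes value at least $\tau-1$ times.*

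Below, "polylog" means bounded by a polynomial in $\log d$ that depends only on the family of graphs.

**Corollary 1.2 (Characterization).** *For any family of connected graphs with $d\ge3$, the following are equivalent.*

1. *$\tau(G)$ is polylog.*
2. *Some matrix with $\|\mathbf M\|_F^2\le d$ and polylog rows allows recovery of $\Sigma_2$ with error at most $5\|\mathbf e\|_2$.*
3. *Some estimator denoises $\Sigma_2$ with risk at most $\mathrm{polylog}\cdot\sigma^2$.*
4. *Each graph has an ordering along which, for all $b$, every signal in $\Sigma_b$ changes value at most $b\cdot\mathrm{polylog}$ times.*
5. *For all $b$, Theorem 1.1(b) holds with $b\cdot\mathrm{polylog}$ in place of $\tau^6b\log(ed/b)$.*

Thus, if any method attains the intrinsic dimension on two-piece signals, an efficient method attains it for every $b$. This happens only when the signals become one-dimensional step functions with few jumps after a fixed permutation.

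**Corollary 1.3 (Dichotomy).** *For a minor-closed class of graphs, exactly one of the following holds.*

1. *On all its connected graphs, Algorithm 2 is stable with $O(b\log(ed/b))$ measurements and has denoising risk $O(b\log(ed/b)\sigma^2)$. The constants depend only on the class.*
2. *The class contains every $K_{2,t}$ or every $X_t$. On these graphs, two-piece signals require $\Omega(d)$ measurements in the sense of (5), for fixed $\gamma$, and have minimax risk $\Omega(d\sigma^2)$.*

**Remark 1.4.** The main new ingredient is the spanning tree behind part (a). Depth-first orderings and spanning tree wavelets were used in [9, 13], and the iteration is that of [6, 15]. The lower bounds use standard packing and testing arguments, in the spirit of [7]. Ding [14] showed that graphs without a large $K_{2,t}$ minor are built from fans and strips. Our ladders are close relatives of these, but we do not use his theorem.

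### 1.2. Organization

Section 2 fixes notation and collects three preliminary lemmas. Section 3 describes the algorithms. Section 4 proves the results above, using two lemmas whose proofs are in the appendices. Section 5 works out examples, and Section 6 lists what remains open.

## 2. Notations and Preliminaries

- Graphs are finite and simple. A set of vertices is *connected* if it induces a connected subgraph.
- $F$ is a *minor* of $G$ if its vertices can be represented by disjoint non-empty connected *branch sets* in $G$, with an edge between two sets whenever the corresponding vertices are adjacent. In a $K_{2,t}$ minor, the two sets representing the side of size two are the *centers*.
- A *bond* is a partition $(A,B)$ of the vertices into two non-empty connected sets. The set of edges between them is $\delta(A)$.
- A spanning tree is *$s$-thin* if it has at most $s$ edges in $\delta(A)$ for every bond $(A,B)$.
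- A *2-cut* is a pair of vertices whose deletion disconnects the graph. In a 2-connected graph, each resulting component is adjacent to both vertices.
- A 2-connected graph is *reduced* if no 2-cut is joined by an edge.
- $\boldsymbol\Pi_W$ is the orthogonal projection onto a subspace $W$.

**Lemma 2.1.** *Order the vertices by a depth-first preorder of an $s$-thin spanning tree. Then every $\mathbf x\in\Sigma_b$ changes value at most $2s(b-1)$ times.*

*Proof.* Contract the pieces of $\mathbf x$ and choose a spanning tree of the contracted graph. Deleting one of its edges divides the pieces into two groups with connected unions, which form a bond of $G$. These at most $b-1$ bonds together cut every edge between different pieces. So $\mathbf x$ differs across at most $s(b-1)$ edges of the thin tree. As observed in [9], the tree paths between consecutive vertices of a preorder use each edge at most twice in total. ∎

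**Lemma 2.2.** *There are a vector $\mathbf z_0$ and non-zero vectors $\mathbf z_1,\dots,\mathbf z_\tau$ in $\{0,\pm1\}^d$, all with disjoint supports, such that*

$$\mathbf z_0+\sum_{i=1}^\tau\epsilon_i\mathbf z_i\in\Sigma_2\quad\text{for all }\epsilon\in\{\pm1\}^\tau.$$

*Proof.* Since $G$ is connected, the branch sets of a minor can be enlarged to cover all vertices.

For $K_{2,\tau}$, let $\mathbf z_0$ be $1$ on one center and $-1$ on the other, and let the $\mathbf z_i$ indicate the remaining sets. For $X_\tau$, let $\mathbf z_i$ be $1$ on one set of level $i$ and $-1$ on the other, for $0\le i\le\tau$. In both cases the vertices of each sign in the sum form a connected set. ∎

**Lemma 2.3** ([16, Theorem 4.6.1]). *Let $\mathbf M$ have the random entries of Theorem 1.1(b), and let $W$ be a fixed subspace with $m\ge C\dim W$. With probability at least $1-2e^{-cm}$,*

$$\|\boldsymbol\Pi_W(\mathbf I-\mathbf M^*\mathbf M)\boldsymbol\Pi_W\|_2\le1/4. \tag{7}$$

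## 3. Thresholding in a Thin Tree Domain

### 3.1. Quick Review of AIHT and TDIHT

Both methods alternate a gradient step with a step that imposes the model. AIHT projects onto a cosparse subspace. For the path, the best such subspace can be found by dynamic programming [6]. TDIHT thresholds the coefficients in a frame and then applies a left inverse [1].

We keep these iterations and change the operator. The rows of $\boldsymbol\Omega$ that belong to a spanning tree already determine $\mathbf x$ up to a constant. We look for one tree that is good for all signals with few pieces.

### 3.2. Choosing the Transform

The $2\times n$ grid shows what must be avoided. The signal that separates its two rows has two pieces and differs across all $n$ rungs, so the tree should contain few rungs.

Step 1 below removes rungs of this kind. The weights handle ladders whose two ends are also connected through the rest of the graph, and ladders nested inside the sides of other ladders.

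> **Algorithm 1 (Thin spanning tree).**
>
> Put every bridge of $G$ in $T$. For each 2-connected block $H$ of $G$:
>
> 1. While the ends of some edge form a 2-cut of $H$, delete that edge from $H$.
> 2. Form $H^+$ from $H$ by adding an edge for every 2-cut. Call an edge $uv$ of $H$ *heavy* if $H^+-uv$ contains two internally disjoint $u$–$v$ paths of length at most $3$.
> 3. Set $w(uv)=0$ if $uv$ is not heavy. Otherwise let $w(uv)$ be the least number of vertices in a component of $H-Z$ that contains $u$ or $v$, over all 2-cuts $Z$. If there is no such component, set $w(uv)=|V(H)|$.
> 4. Add a minimum weight spanning tree of $H$ to $T$.
>
> Return $T$ and a depth-first preorder of it.

There are at most $d^2$ vertex pairs and the paths in step 2 have bounded length, so the algorithm runs in polynomial time. It uses neither $b$ nor $\tau$.

Let $\mathcal U_k$ be the set of signals that change value at most $k$ times along this ordering.

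> **Algorithm 2 (Greedy recovery).**
>
> Given $\mathbf y$, $\mathbf M$ and $k$, set $\hat{\mathbf x}^0=\mathbf 0$. For $j=0,1,\dots$, let $\hat{\mathbf x}^{j+1}$ be a point of $\mathcal U_k$ nearest to
> $$\hat{\mathbf x}^j+\mathbf M^*(\mathbf y-\mathbf M\hat{\mathbf x}^j).$$

The projection takes $O((k+1)d^2)$ arithmetic operations. Theorem 1.1(b) uses $k=\min\{10^6\tau^6(b-1),d-1\}$. Any upper bound on $\tau$ may replace it, in both the algorithm and the guarantee.

## 4. Graph Guarantees

We begin with the structural result.

**Theorem 4.1 (Thin tree).** *The tree returned by Algorithm 1 is $5\cdot10^5\tau^6$-thin.*

The proof uses the following terms. Let $P$ and $Q$ be vertex-disjoint paths in a graph $H$, each with a chosen direction. A path may be a single vertex.

- A *link* is a path between two distinct vertices of $P\cup Q$ that has no interior vertex and no edge in $P\cup Q$.
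- A *rung* is an edge between $P$ and $Q$.
- Rungs $uv$ and $u'v'$ *cross* if $u<u'$ on $P$ and $v>v'$ on $Q$.
- The ends of $P$ and $Q$ are the *corners*. Their other vertices are *inner*.

Pairwise non-crossing rungs can be listed so that their ends are non-decreasing on both paths. We always list them in this order.

**Definition 4.2 (Ladder).** The pair $(P,Q)$ is a *ladder* if the following hold.

- **(L1)** The first vertices of the two paths are adjacent, so are the last vertices, and no two rungs cross. Write the rungs as $e_i=u_iv_i$ for $0\le i\le r$. The subpaths $P[u_{i-1},u_i]$ and $Q[v_{i-1},v_i]$ are the *segments*.
- **(L2)** Every link with an inner end is a rung or has both ends in one segment.

Seven rungs $f_1<\dots<f_7$ *mark* the ladder if $f_1=e_0$, $f_7=e_r$, and they are either pairwise disjoint or all share one end. In the second case one path is a single vertex, called the *hub*.

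The first lemma finds a marked ladder. The second shows that the tree avoids it.

**Lemma 4.3.** *Let $t\ge1$, and suppose $H$ has neither $K_{2,t+1}$ nor $X_{t+1}$ as a minor. Among any $703t^2$ pairwise non-crossing rungs between disjoint paths $P,Q$, there are seven that mark a ladder formed by subpaths of $P$ and $Q$.*

**Lemma 4.4.** *Let $H$ be reduced, with the weights of Algorithm 1. No minimum weight spanning tree of $H$ contains seven rungs that mark a ladder.*

Their proofs are in Appendices A and B.

*Proof of Theorem 4.1.* Fix a bond $(A,B)$. Any two edges of $\delta(A)$ lie on a common cycle, so $\delta(A)$ lies in one block $H$. A path between two vertices of a block stays in that block. Hence $(A,B)$ restricts to a bond of $H$, which we denote in the same way. If $H$ is a bridge, there is nothing to prove.

Suppose step 1 deletes an edge $uv$. Two components of $H-\{u,v\}$ provide two internally disjoint $u$–$v$ paths, so the deletion preserves 2-connectivity. It also preserves the bond. Indeed, if $u,v\in A$, then $B$ lies in one component, and another component joins $u$ to $v$ inside $A$. The case $u,v\in B$ is the same. We may therefore assume that $H$ is reduced.

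Let $F=T\cap\delta(A)$. Take a minimal subtree of $H[A]$ containing the ends of $F$ in $A$. Its leaves are adjacent to $B$. If it has $q\ge3$ leaves, then its non-leaves and $B$ are the centers of a $K_{2,q}$ minor. So it has at most $\tau+1$ leaves and is covered by at most $\tau$ paths. The same holds in $B$.

Consequently, some paths $P\subseteq H[A]$ and $Q\subseteq H[B]$ are joined by at least $|F|/\tau^2$ edges of $F$. Sort these edges by their ends on $P$. By the Erdős–Szekeres theorem, at least $\sqrt{|F|}/\tau$ of them have weakly monotone ends on $Q$. After reversing $Q$ if necessary, they are pairwise non-crossing.

Lemmas 4.3 and 4.4 now give $\sqrt{|F|}/\tau<703\tau^2$. The claim follows since $703^2<5\cdot10^5$. ∎

Theorem 1.1(a) follows from Theorem 4.1 and Lemma 2.1. The passage to recovery is standard [6, 15], and we include it for completeness.

*Proof of Theorem 1.1(b).* By part (a), $\Sigma_b\subseteq\mathcal U_k$. The set $\mathcal U_k$ is a union of $\binom{d-1}{k}$ subspaces of dimension $k+1$. Let $\mathcal W$ consist of all sums of three of them. Since $b\le k+1\le10^6\tau^6b$,

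$$\max_{W\in\mathcal W}\dim W+\log|\mathcal W|\le C\tau^6b\log(ed/b). \tag{8}$$

By Lemma 2.3 and a union bound, (7) holds for all $W\in\mathcal W$ with the stated probability. It holds trivially for $\mathbf M=\mathbf I$.

Put $\mathbf h^j=\hat{\mathbf x}^j-\mathbf x$. The point being projected is $\mathbf x+(\mathbf I-\mathbf M^*\mathbf M)\mathbf h^j+\mathbf M^*\mathbf e$, and $\hat{\mathbf x}^{j+1}$ is at least as close to it as $\mathbf x$ is. Expanding the squares gives

$$\|\mathbf h^{j+1}\|_2^2\le2\langle\mathbf h^{j+1},(\mathbf I-\mathbf M^*\mathbf M)\mathbf h^j\rangle+2\langle\mathbf M\mathbf h^{j+1},\mathbf e\rangle.$$

Both $\mathbf h^j$ and $\mathbf h^{j+1}$ lie in one $W\in\mathcal W$. With $\xi=\max_{W\in\mathcal W}\|\boldsymbol\Pi_{\mathbf MW}\mathbf e\|_2$, (7) yields $\|\mathbf h^{j+1}\|_2\le\frac12\|\mathbf h^j\|_2+\sqrt5\,\xi$. Therefore

$$\|\mathbf h^j\|_2\le2^{-j}\|\mathbf x\|_2+2\sqrt5\,\xi. \tag{9}$$

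Since $\xi\le\|\mathbf e\|_2$, this proves (3).

For Gaussian noise, $\xi^2/\sigma^2$ is a maximum of $|\mathcal W|$ chi-squared variables, each with at most $3(k+1)$ degrees of freedom. The identity $Ee^{\chi_n^2/4}=2^{n/2}$ and Jensen's inequality give

$$E\xi^2\le\big(4\log|\mathcal W|+6(k+1)\log2\big)\sigma^2.$$

Together with (8) and (9), this proves (4). ∎

**Remark 4.5 (A faster iteration).** Repeatedly halving the ordered vertices defines an orthonormal Haar basis with $\lceil\log_2d\rceil$ levels. A jump lies inside the support of at most one basis vector on each level. So signals in $\mathcal U_k$ are $(1+k\lceil\log_2d\rceil)$-sparse in this basis. Replacing the projection by hard thresholding gives TDIHT with this basis as its operator. The same proof applies, with $\log^2d$ in place of $\log(ed/b)$. An iteration then costs $O(d)$ operations besides the products with $\mathbf M$ and $\mathbf M^*$.

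### 4.1. Result's Optimality

*Proof of Theorem 1.1(c).* Use the vectors of Lemma 2.2. Given an ordering, choose one vertex in the support of each of $\mathbf z_1,\dots,\mathbf z_\tau$. The signs can be chosen so that the values at these vertices alternate, which proves the last claim.

The supports are disjoint, so at least $q=\lceil\tau/2\rceil$ of them have size at most $2d/\tau$. Keep $q$ such vectors and fix the signs of the others.

*Measurements.* Applying the decoder to $\mathbf M\mathbf x'$ shows that $\|\mathbf x-\mathbf x'\|_2\le\gamma\|\mathbf M(\mathbf x-\mathbf x')\|_2$ for all $\mathbf x,\mathbf x'\in\Sigma_2$. For uniformly random signs on the $q$ retained vectors,

$$E\Big\|\mathbf M\sum_i\epsilon_i\mathbf z_i\Big\|_2^2=\sum_i\|\mathbf M\mathbf z_i\|_2^2\le\frac{2d}{\tau}\|\mathbf M\|_F^2\le\frac{2d^2}{\tau}.$$

So at least half of the $2^q$ signals are mapped into a ball of radius $2d/\sqrt\tau$.

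By Hoeffding's inequality, a Hamming ball of radius $q/4$ contains at most $2^qe^{-q/8}$ sign vectors. We can therefore select at least $\frac12e^{q/8}$ of these signals with pairwise Hamming distances above $q/4$. Their images are at least $\sqrt q/\gamma$ apart. Comparing volumes,

$$\tfrac12e^{\tau/16}\le\big(1+4\sqrt2\,\gamma d/\tau\big)^m\le(7\gamma d/\tau)^m.$$

The right side is at least $2$, so $e^{\tau/16}\le(7\gamma d/\tau)^{2m}$. This is (5).

*Denoising.* Group the $q$ support sizes into dyadic intervals. One interval $[a,2a)$ contains at least $\tau/(2\log_2(4d/\tau))$ of them. Give the corresponding vectors independent uniform signs, fix the other signs, and multiply the signal by $\sigma/\sqrt{2a}$.

In each of these orthogonal directions we observe a symmetric two-point variable, of magnitude between $\sigma/\sqrt2$ and $\sigma$, in independent $N(0,\sigma^2)$ noise. Any estimator misses its sign with probability at least $\Pr(N(0,1)>1)>0.15$. It then incurs squared error at least $\sigma^2/2$ in that direction. Summing over the directions gives (6). ∎

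*Proof of Corollary 1.2.* Parts (a) and (b) of Theorem 1.1 show that 1 implies 4 and 5. Statement 5 implies 2 by taking a sign matrix, and implies 3 by taking $\mathbf M=\mathbf I$. In both cases we decode to an accumulation point of the iterates. By part (c), each of 2, 3 and 4 implies 1. ∎

*Proof of Corollary 1.3.* If $\tau$ is bounded on the class, apply part (b). Otherwise the class contains arbitrarily large members of one obstruction family, and hence all of them. These graphs have $\tau\ge(d-2)/2$, so (5) and (6) are linear in $d$. These bounds also show that the two cases exclude each other. ∎

## 5. Examples

**Images.** The $2\times n$ grid is outerplanar, so it has no $K_{2,3}$ minor and $\tau\le2$. In the $3\times n$ grid, the outer rows are the centers of a $K_{2,n}$ minor. Thus two-piece images with two rows need $O(\log d)$ measurements, while those with three rows need $\Omega(d)$. In a square grid, two interleaved combs separated by single rows give $\tau\ge cd$. This recovers the linear lower bound of [7].

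**The second obstruction is needed.** The graph $X_t$ has no $K_{2,5}$ minor. To see this, note that each center occupies an interval of levels. If the two intervals overlap, the common levels are full, and each other branch set meets one of the two levels next to the overlap. If they are disjoint, each other branch set meets the last level of the earlier center or the level after it. Either way there are at most four such sets. Nevertheless, $X_t$ requires $\Omega(d)$ measurements.

**Comparison with analysis minimization.** On the $2\times n$ grid, step 1 of Algorithm 1 leaves only the boundary cycle. The tree is 2-thin, and Algorithm 2 with $k=4$ recovers $\Sigma_2$ from $O(\log d)$ measurements. The usual analysis programs need exponentially more.

**Proposition 5.1.** *On the $2\times n$ grid, with $d=2n$, let $\mathbf x$ equal $1$ on one row and $-1$ on the other. Consider the constraint $\mathbf M\mathbf z=\mathbf M\mathbf x$.*

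1. *If $m<d/6$, then for every $\mathbf M$, the signal $\mathbf x$ does not minimize $\|\boldsymbol\Omega\mathbf z\|_0$.*
2. *For Gaussian $\mathbf M$, it minimizes $\|\boldsymbol\Omega\mathbf z\|_1$ with probability at most $9m/d$.*

*Proof.* Some feasible $\mathbf z$ has at most $m$ non-zero entries. All degrees are at most $3$, so in the first case $\|\boldsymbol\Omega\mathbf z\|_0\le3m<n=\|\boldsymbol\Omega\mathbf x\|_0$.

For the second claim, let $\mathbf z$ be the projection of $\mathbf x$ onto the row space of $\mathbf M$. It is feasible, $E\|\mathbf z\|_2^2\le m$, and $\|\boldsymbol\Omega\mathbf z\|_1\le3\sqrt d\,\|\mathbf z\|_2$. Since $\|\boldsymbol\Omega\mathbf x\|_1=d$, optimality of $\mathbf x$ requires $\|\mathbf z\|_2^2\ge d/9$. Apply Markov's inequality. ∎

## 6. Conclusion

For finite differences on graphs, two families of minors decide whether the intrinsic dimension governs recovery. When large members of both are absent, one efficiently computable permutation reduces the model to one-dimensional step functions. When a large member of either is present, no method attains the intrinsic dimension.

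Two questions remain. First, our upper and lower bounds are polynomially related in $\tau$ but do not match, and we have not optimized the exponent $6$ or the constants. Second, the characterization covers graph difference operators only. We do not know whether every analysis operator that allows recovery at the intrinsic dimension has a single basis in which all its low-dimensional signals are compressible.

## Appendix A. Proof of Lemma 4.3

**Lemma 4.3.** *Let $t\ge1$, and suppose $H$ has neither $K_{2,t+1}$ nor $X_{t+1}$ as a minor. Among any $703t^2$ pairwise non-crossing rungs between disjoint paths $P,Q$, there are seven that mark a ladder formed by subpaths of $P$ and $Q$.*

*Proof.* Put $N=2t(8t+1)+1\le19t^2$, and form $N$ consecutive groups of $37$ rungs. In each group, either seven rungs share an end, or those in positions $1,7,13,\dots,37$ are pairwise disjoint. Select these seven. Let $P_j,Q_j$ be the subpaths between the first and last selected rungs of group $j$.

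Assume that no $(P_j,Q_j)$ is a ladder. We will find a forbidden minor.

**Witnesses.** For each $j$ there is a link $\ell_j$ of $(P,Q)$ of one of three types:

- (i) it joins $P$ to $Q$ and has an interior vertex;
- (ii) its ends lie on one path, with an end of a rung of $(P_j,Q_j)$ strictly between them;
- (iii) it is a rung that crosses a rung of $(P_j,Q_j)$.

Moreover, either $\ell_j$ is itself a rung of $(P_j,Q_j)$, or it has an end $z_j$ that is inner in $(P_j,Q_j)$.

If (L1) fails, we have type (iii) directly. Otherwise, take a link violating (L2), with inner end $z_j$, say on $P_j$. Follow it until it next meets $P\cup Q$, and call this part $\ell_j$.

- If $\ell_j$ ends on $P$, then it ends outside $P_j$ or its ends share no segment. It has type (ii).
- If it ends on $Q$ and has an interior vertex, it has type (i).
- Otherwise it is an edge from $z_j$ to $Q\setminus Q_j$. It crosses the first or last selected rung, so it has type (iii).

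**Spans.** Split $P$ and $Q$ at the ends of the last rung of each of the first $N-1$ groups. This gives $N$ *zones*, each consisting of a subpath of $P$ and a subpath of $Q$. Consecutive zones share their endpoints. Zone $j$ contains $P_j\cup Q_j$, and an inner vertex of $(P_j,Q_j)$ lies in no other zone.

If $\ell_j$ is an edge, call its ends its *attachments*. Otherwise, let $D_j$ be the component of $H-(P\cup Q)$ containing its interior, and call all neighbors of $D_j$ its attachments. Let $J_j$ be a minimal interval of indices that contains $j$ and whose zones cover these attachments.

**Case 1: some index $j_0$ lies in at least $8t+2$ of the intervals.** By symmetry, at least $4t+1$ of these have $j<j_0$. By minimality, each such $\ell_j$ has an attachment $z_j'$ beyond the end of zone $j_0-1$. In particular it is not a rung of $(P_j,Q_j)$, so $z_j$ is defined.

Choose $t+1$ of these indices for which all $z_j$ lie on the same path, say $P$, and all $z_j'$ lie on the same path. Define two centers:

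- the part of $Q$ in zones $1,\dots,j_0-1$;
- the part beyond zone $j_0-1$ of the path containing the $z_j'$, together with the components $D_j$ of the chosen indices.

These sets are connected and disjoint. For each chosen $j$, the inner vertices of $P_j$ form a connected set. It is adjacent to the first center by the second selected rung, and to the second center through $z_j$. These $t+1$ sets are disjoint from each other and from the centers. We obtain a $K_{2,t+1}$ minor.

**Case 2: every index lies in at most $8t+1$ intervals.** The intervals can then be divided into $8t+1$ families of pairwise disjoint intervals. So $2t+1$ of them are pairwise disjoint, and we keep only these indices.

Their spans occur in the same order along both paths and share at most endpoints. Their components $D_j$ are distinct, because $D_j$ has the attachment $z_j$, which lies only in zone $j$.

Suppose $t+1$ witnesses have type (iii). For each of these crossing pairs, cut one edge of $P$ between its two ends on $P$, and do the same on $Q$. Each path falls into $t+2$ subpaths. The cut edges and the crossing rungs supply all four adjacencies between consecutive pairs of subpaths. This is an $X_{t+1}$ minor.

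Otherwise, $t+1$ witnesses have type (i) or (ii). For type (i), let $S_j$ be the interior of $\ell_j$. For type (ii), reroute the path along $\ell_j$, and let $S_j$ be the set of bypassed vertices. No rerouting removes a vertex from the span of another witness. Hence the two resulting paths are disjoint, and the $S_j$ are disjoint connected sets outside them, each adjacent to both. This is a $K_{2,t+1}$ minor. ∎

## Appendix B. Proof of Lemma 4.4

**Lemma 4.4.** *Let $H$ be reduced, with the weights of Algorithm 1. No minimum weight spanning tree of $H$ contains seven rungs that mark a ladder.*

*Proof.* Let $f_1,\dots,f_7$ mark a ladder $(P,Q)$ with rungs $e_i=u_iv_i$. By symmetry, assume that $P$ is not a single vertex. The marked rungs then have distinct ends on $P$. They also have distinct ends on $Q$, unless $Q$ is the hub.

**Panels and cells.** The *panel* of a segment is its vertex set, together with all components of $H-(P\cup Q)$ whose neighbors lie in that segment. The ends of the segment are the *poles*. Each such component has at least two neighbors, so it belongs to at most one panel. The panel of a one-vertex segment is just that vertex.

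The *cell* $L_i$ consists of the subgraphs induced by the two panels between $e_{i-1}$ and $e_i$, together with these two rungs. Let $L$ be the union of all cells. The cells with index at most $i$ meet the later cells only in $u_i$ and $v_i$.

Call the cells between $f_2$ and $f_6$ *central*. They contain no corner other than the hub. We establish four facts.

**(F1)** *Every edge of $H$ at a non-corner vertex of $L$ belongs to $L$. A non-pole vertex of a panel has all its neighbors in that panel.*

By (L2), it suffices to show that a component of $H-(P\cup Q)$ with an inner neighbor $z$ belongs to a panel. Each of its other neighbors shares a segment with $z$. If the neighbors do not all lie in one segment, then $z$ is a pole and there are neighbors in the segments on both sides of $z$. A link between these two violates (L2). They cannot both be corners, since the path contains seven distinct rung ends.

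**(F2)** *After one vertex is deleted, each remaining vertex of a panel is connected within the panel to what remains of its segment. Every union of consecutive cells is 2-connected.*

The first assertion follows from the 2-connectivity of $H$: follow a path from the vertex until it first meets $P\cup Q$. The segments and rungs of a cell form a cycle, so each cell is 2-connected. Consecutive cells share two vertices, which gives the second assertion.

**(F3)** *If a 2-cut $Z$ contains a non-corner vertex $z$ of $L$, then $Z$ lies in one cell.*

Each component of $H-Z$ contains a neighbor of $z$, so it meets $L$ by (F1). Hence $L-Z$ is not contained in one component of $H-Z$. If no cell contained $Z$, then by (F2) every $L_i-Z$ would be connected, and consecutive ones would intersect. This would make $L-Z$ connected.

**(F4)** *A 2-cut $Z$ contained in a central cell $L_i$ lies in one panel.*

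Suppose $Z$ has one vertex in each panel of $L_i$. If there is a hub, it then belongs to $Z$. By (F2), every vertex of $L-Z$ is connected in $L-Z$ to a corner. The remaining left corners are connected to each other, and so are the remaining right corners.

Since $H$ is reduced, $H-\{u_i,v_i\}$ contains a path from $u_0$ to $u_r$. This path avoids the hub. Take a subpath from a left corner to a right corner with no corner in its interior. If it contained a non-corner vertex of $L$, it would lie entirely in $L$ by (F1). That is impossible, because $\{u_i,v_i\}$ separates left from right in $L$.

The subpath therefore avoids $Z$. So $L-Z$ lies in one component of $H-Z$, contrary to the proof of (F3).

**Choosing a cycle.** Consider the union of the cells between $f_3$ and $f_4$, and the union of those between $f_4$ and $f_5$. Name them $R$ and $R'$ so that the largest panel of $R$ is no larger than the largest panel of $R'$. Every cell containing a non-hub vertex of $R$ is central.

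Let $f$ and $f'$ be the marked rungs bounding $R$. We claim that

$$w(g)<w(f)\quad\text{for every edge }g\text{ of }P\cup Q\text{ in }R. \tag{10}$$

*The rung $f$ is heavy.* Write $f=e_j$. By (F1), the poles of any panel coincide, are adjacent, or form a 2-cut. After repeated vertices are dropped, the sequences

$$u_j,u_{j-1},v_{j-1},v_j\qquad\text{and}\qquad u_j,u_{j+1},v_{j+1},v_j$$

are therefore internally disjoint paths of length $2$ or $3$ in $H^+-f$. Thus $f$ is heavy and $w(f)\ge1$.

Now let $W$ be the panel containing $g$, and let $\mu=|W|-2$ be its number of non-pole vertices.

*The case $\mu=0$.* Say $g=u_{i-1}u_i$; an edge of $Q$ is treated symmetrically. We show that every $u_{i-1}$–$u_i$ path of length at most $3$ in $H^+-g$ passes through $v_i$. Then $g$ is not heavy, and (10) follows.

Suppose $u_{i-1},a,a',u_i$ is such a path avoiding $v_i$, where $a=a'$ is allowed. By (F1) and (F3), every $H^+$-neighbor of a non-corner vertex of $L$ shares a cell with it.

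The vertex $u_{i-1}$ lies only in central cells of index at most $i$. Since $a\notin\{u_i,v_i\}$, the vertex $a$ is not a corner and lies only in cells of index at most $i$. For the same reason, $a'$ lies only in cells of index at most $i$.

But $a'$ shares a cell with $u_i$, which lies only in cells of index at least $i$. So $a'$ belongs to the panel of $L_i$ on $Q$, and $a'\ne v_i$. Then $a'u_i$ is not an edge of $H$ by (F1), and it is not a 2-cut by (F4). This is a contradiction.

*The case $\mu\ge1$.* The poles of $W$ form a 2-cut, so they are not adjacent. Hence $g$ has a non-pole end, and $w(g)\le\mu$ by (F1). It remains to show that $|D|>\mu$ whenever $Z$ is a 2-cut and $D$ is a component of $H-Z$ containing an end of $f$.

Suppose first that $Z$ contains no non-hub vertex of $R$. By (F2), $R-Z$ is connected. Thus $D\supseteq W$, and $|D|>\mu$.

Otherwise, (F3) and (F4) place $Z$ in one panel $W'$ of a central cell. This panel contains no corner. The graph $L-W'$ is connected: the opposite path is intact, the two remaining parts of the path through $W'$ are joined to it by $e_0$ and $e_r$, and every component in another panel keeps a neighbor on its segment.

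The end of $f$ on the opposite path belongs to $D$, so $D\supseteq L-W'$. At least one of $W$ and the largest panel of $R'$ differs from $W'$. So $D$ contains at least $\mu$ non-pole vertices as well as an end of $f$, and again $|D|>\mu$. This proves (10).

**The exchange.** Suppose a minimum weight spanning tree $T$ contains both $f$ and $f'$. These two rungs and the subpaths of $P$ and $Q$ in $R$ form a cycle. Some edge $g\ne f$ of this cycle joins the two components of $T-f$. Since $g\notin T$, it is an edge of $P\cup Q$. By (10), $T-f+g$ is a lighter spanning tree, a contradiction. ∎
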